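\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\title{Limit points of iterative scaling with negative entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newcommand{\e}{\varepsilon}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\begin{document}
\maketitle

\begin{abstract}
On a nonnegative matrix, the iterative scaling procedure has at most two limit points. We study what happens when negative entries are allowed, a question raised by Aas. A real matrix without zeros has at most one linearly attracting limit, and a convex minimization finds it. For almost every matrix with positive $2\times2$ minors, of any size but $2\times2$, either the procedure converges to this limit, or the ratios of entries in a row follow Cauchy laws whose parameters come from a complex scaling. For totally positive matrices with signed columns we determine all orbits: each is asymptotic to an orbit in one of finitely many full shifts. This gives the exact number of complex periodic points of every period for a generic matrix.
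\end{abstract}

\section*{Introduction}

Given an $m\times n$ matrix and targets $r_1,\dots,r_m$ and $c_1,\dots,c_n$, the \emph{iterative scaling procedure} (ISP) rescales the rows to have sums $r_i$, then the columns to have sums $c_j$, and repeats. It converges on positive matrices \cite{Sin}. On nonnegative matrices it has at most two limit points \cite{GR}, and Aas \cite{Aas} showed how to find them; see also \cite{BL,BV}.

Aas ends his paper by asking about data of arbitrary sign, and gives a $2\times2$ example of period four. Negative entries do occur in input--output tables, where a common remedy is to change the procedure \cite{JO}. There are also existence theorems for scalings of some signed matrices \cite{MO,Idel}. We know of no earlier description of the limit points of the unchanged procedure.

We now fix notation. Let $m,n\ge2$, let $A$ be a real $m\times n$ matrix with no zero entry, and let the vectors $r$ and $c$ be positive. Products and quotients of vectors are entrywise, $\one$ is the vector of ones, and $D(x)$ is the diagonal matrix with diagonal $x$. Started from the matrix $AD(y(0))$, the ISP produces
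\[
B(t)=D(x(t))\,A\,D(y(t-1)),\qquad C(t)=D(x(t))\,A\,D(y(t)),
\]
where
\[
x(t)=\frac{r}{Ay(t-1)},\qquad y(t)=\frac{c}{A^Tx(t)}.
\]
Multiplying $y(0)$ by a scalar does not change these matrices. We therefore regard $f:y(t-1)\mapsto y(t)$ as a rational map of projective space, real or complex. An \emph{orbit} is a solution of the recursion in which no entry of any vector vanishes. Rescaling $r$ or $c$ does not change $f$, so outside the examples we take $\sum r_i=\sum c_j=1$. A \emph{scaling} of $A$ is a matrix $D(x)AD(y)$, possibly complex, with row sums $r$ and column sums $c$. Scalings correspond bijectively to fixed points of $f$.

Our aim is to find what replaces the theorem on two limit points. The results are as follows.
\begin{itemize}
\item At most one real scaling is linearly attracting. Minimizing a convex function tells whether it exists and what it is (Theorem \ref{stable}).
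\item If $A$ is positive, the ISP converges for almost every $y(0)$, whatever its signs (Theorem \ref{positive}).
\item If the $2\times2$ minors of $A$ are positive, the same convex function decides between convergence and chaos, apart from borderline cases. In the chaotic case the real iteration has explicit statistics, given by a complex scaling (Theorem \ref{cauchy}).
\item If all minors of $A$ are positive, the limit points of every real orbit are determined by its signs, and every sequence of sign patterns with a constant number of sign changes occurs (Theorem \ref{shift}). It follows that, for generic $A$, the map $f^T$ has exactly $\sum_k\binom{m-1}{k}^T\binom{n-1}{k}^T$ complex fixed points.
\item Some hypothesis on signs is needed. In general an attracting scaling can coexist with an attracting cycle (Theorem \ref{sink}).
\end{itemize}

Several of the tools are borrowed. Invariant Cauchy laws for maps of one variable are classical \cite{Let,Aar}. So is the use of the number of sign changes as a Lyapunov function; see for instance \cite{Smi}. Lemma \ref{metric} is an indefinite analogue of the contraction of Hilbert's metric used in \cite{FL}. Real symbolic dynamics for a different family of birational maps was found in \cite{BD}. The case $T=1$ of our count is $\binom{m+n-2}{m-1}$, which appears in \cite{RW,Fang} as a bound on the algebraic degree of the limit of a positive matrix.

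\section*{An example}

Consider the following data, with the targets on the borders:
\[
\begin{array}{c|rrr}
 &1&1&1\\ \hline
1&3&1&-1\\
1&1&3&1\\
1&-1&1&3
\end{array}
\]
The matrix is positive definite, so it has a scaling with positive multipliers \cite{MO}. It also has a complex scaling. If $\omega=e^{\ii\pi/3}$ and $z=(1,\omega,\omega^2)$, then $Az=4z$, and
\[
S=\tfrac14D(\bar z)AD(z)=\frac14
\begin{pmatrix}3&\omega&\bar\omega\\ \bar\omega&3&\omega\\ \omega&\bar\omega&3\end{pmatrix}
\]
has all row and column sums $1$. Every $2\times2$ minor of $A$ is $4$ or $8$, and Theorem \ref{cauchy} shows that $S$ governs the ISP. For almost every positive $y(0)$, the numbers $b_{12}(t)/b_{11}(t)$ are distributed according to the Cauchy law with centre $\re(\omega/3)=1/6$ and scale $\im(\omega/3)=\sqrt3/6$. They are dense in the real line, and negative one third of the time.

For comparison, take the matrix with rows $(1,1,1)$, $(1,2,3)$, $(1,3,6)$, all of whose minors are positive. Here the ISP converges for almost every real $y(0)$. Even so, $f^T$ has $4^T+2$ real fixed points, and some orbits have uncountably many limit points.

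\section*{Limit points}

Differentiating the recursion in logarithmic coordinates shows that the derivative of $f$ at a scaling $S$ is
\begin{equation}\label{der}
D(c)^{-1}S^TD(r)^{-1}S,
\end{equation}
taken modulo the fixed vector $\one$. This matrix is similar to $\hat S^T\hat S$, where $\hat S=D(r)^{-1/2}SD(c)^{-1/2}$. If $S$ is real, then $\hat S$ has the singular value $1$, with singular vectors $\sqrt r$ and $\sqrt c$.

We call a real scaling \emph{stable} if the operator norm $\|\hat S\|$ equals $1$, and \emph{strictly stable} if in addition the singular value $1$ is simple. Thus $S$ is strictly stable exactly when all eigenvalues of the derivative of $f$ lie inside the unit circle. Such a scaling attracts all nearby points, real or complex.

For real vectors $u,v$ put
\[
\varphi(u,v)=\log\|D(e^u)AD(e^v)\|-r\cdot u-c\cdot v.
\]
This function is convex by the three lines theorem (cf.\ \cite{SO}), and does not change when constants are added to $u$ or $v$. It attains its minimum, since
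\[
\varphi(u,v)\ge\log\min|a_{ij}|+(\max u-r\cdot u)+(\max v-c\cdot v).
\]
From now on, $K=D(e^u)AD(e^v)$ denotes the matrix at a minimizer, normalized so that $\|K\|=1$. Let $d$ be the multiplicity of its singular value $1$. Choose matrices $U,V$ with $d$ orthonormal columns such that $KV=U$ and $K^TU=V$.

\begin{lemma}\label{opt}
There is a real positive semidefinite $d\times d$ matrix $Z$ such that $UZU^T$ has diagonal $r$ and $VZV^T$ has diagonal $c$.
\end{lemma}
\begin{proof}
The norm of a matrix $M$ is the maximum of $p^TMq$ over unit vectors. Hence, for any $u,v$, the right derivative of $\|D(e^{su})KD(e^{sv})\|$ at $s=0$ is the maximum of $(Uw)^2\cdot u+(Vw)^2\cdot v$ over unit vectors $w\in\mathbb R^d$. By minimality this is at least $r\cdot u+c\cdot v$. So $(r,c)$ is a convex combination of points $((Uw)^2,(Vw)^2)$. Let $Z$ be the same combination of the matrices $ww^T$.
\end{proof}

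\begin{theorem}\label{stable}
(a) For almost every real $y(0)$, if $B(t)$ and $C(t)$ both converge, then their limits agree and form a stable scaling.

(b) $A$ has a strictly stable scaling if and only if $d=1$. In that case it is $D(p)KD(q)$, where $p=U$ and $q=V$, and there is no other stable scaling.
\end{theorem}
\begin{proof}
(a) Suppose both sequences converge. Dividing entrywise by $A$, we see that $x(t)y(t-1)^T$ and $x(t)y(t)^T$ tend to matrices of rank one. The first has no zero row and the second no zero column. So $x(t)$ and $y(t)$ converge projectively to vectors without zeros, and the limit of $y(t)$ is a fixed point of $f$.

The vectors $w=Ay(t)$ evolve under a map of the column space of $A$. Its derivative has the form $AD_1A^TD_2$, with $D_1,D_2$ positive diagonal. This is injective on the column space: $AD_1A^TD_2Ah=0$ gives $A^TD_2Ah=0$, and then $Ah=0$. So the map induces a local diffeomorphism in the projectivized column space. At a scaling which is not stable, its derivative has an eigenvalue greater than $1$.

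We conclude as in \cite{Lee}. By the centre-stable manifold theorem \cite[Theorem III.7]{Shub}, such a fixed point has a neighbourhood in which the points that never leave form a null set. Countably many of these neighbourhoods cover all such fixed points, and preimages of null sets under a local diffeomorphism are null.

(b) If $d=1$, Lemma \ref{opt} gives $p^2=r$ and $q^2=c$. Then $S=D(p)KD(q)$ is a scaling. It is strictly stable, because $\hat S$ differs from $K$ only in the signs of rows and columns.

Conversely, let $S$ be stable. Changing signs of rows and columns of $\hat S$ gives a matrix $K_S$ obtained from $A$ by positive multipliers. It has norm $1$ and singular vectors $p,q$ with $K_Sq=p$, $p^2=r$, $q^2=c$ and $S=D(p)K_SD(q)$. Take $u,v$ with $r\cdot u+c\cdot v=0$, put $F(\zeta)=D(e^{\zeta u})K_SD(e^{\zeta v})$, and suppose that $\|F(1)\|\le1$.

By the three lines theorem, $\|F(\zeta)\|\le1$ for $0\le\re\zeta\le1$. The entire function $g=p^TFq$ therefore has $|g|\le1$ on this strip, while $g(0)=1$ and $g'(0)=0$. A function $1+a\zeta^l+\cdots$ with $a\ne0$ and $l\geq2$ exceeds $1$ in modulus somewhere in every half-disc at $0$. Hence $g\equiv1$ and $\|F(1)\|=1$. This shows that $K_S$ is a minimizer.

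Moreover $F(\zeta)q=p$ and $F(\zeta)^Tp=q$ for $0\le\zeta\le1$. Differentiating at $0$ gives $K_S(vq)=-up$ and $K_S^T(up)=-vq$. If $S$ is strictly stable, these equations force $u$ and $v$ to be constant. Then $K_S$ is the only normalized minimizer, so $K=K_S$ and $d=1$. Any stable scaling $S'$ now has $K_{S'}=K$, and so $S'=S$.
\end{proof}

\section*{Positive matrices}

Let $\HH$ be the upper half-plane. The \emph{Cauchy law with parameter} $\zeta\in\HH$ has centre $\re\zeta$ and scale $\im\zeta$. It is the harmonic measure of $\HH$ seen from $\zeta$, which gives the following known fact \cite{Let}.

\begin{lemma}\label{letac}
Let $g$ be a real rational function with $g(\HH)\subseteq\HH$. If $\xi$ is Cauchy with parameter $\zeta$, then $g(\xi)$ is Cauchy with parameter $g(\zeta)$.
\end{lemma}

For $0<\gamma<1$, the expectation of $|\xi|^\gamma$ is the harmonic extension
\[
M_\gamma(\zeta)=\re\big((-\ii\zeta)^\gamma\big)/\cos(\pi\gamma/2).
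\]
This function is continuous on the closed half-plane and homogeneous of degree $\gamma$. It lies between $1$ and $1/\cos(\pi\gamma/2)$ when $|\zeta|=1$.

\begin{theorem}\label{positive}
If $A$ is positive, then for almost every real $y(0)$ the ISP converges to the positive scaling of $A$.
\end{theorem}
\begin{proof}
Rescale the columns so that the positive fixed point is $\one$. It is strictly stable by the Perron--Frobenius theorem. The recursion preserves $\HH^n$. On $\HH^n$ the functions $y_j(t)/y_1(t)$ omit $(-\infty,0]$, and they tend to $1$ near $\ii\one$. By Vitali's theorem they tend to $1$ on all of $\HH^n$.

Fix a real vector $y^0$ and start from $y^0+\xi\one$. Each $y_j(t)$ is a real rational function of $\xi$ mapping $\HH$ into $\HH$, and the orbit is defined for all but countably many real $\xi$. Let $W$ be the set of real $\xi$ for which every $Ay(t)$ has entries of both signs. Outside $W$, Sinkhorn's theorem \cite{Sin} gives convergence. By Fubini's theorem it suffices to prove that $W$ is null.

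If $Ay$ has both signs, then the sums of the positive and negative parts of $y$ are within a factor $\max a_{ij}/\min a_{ij}$ of each other. So there is $\kappa<1$ such that
\[
\Big|\sum_jy_j(t)\Big|\le\kappa\sum_j|y_j(t)|\quad\text{on }W.
\]
Choose $0<\gamma<\gamma'<1$ with $n^\gamma>n\kappa^\gamma$. Let $\xi$ be Cauchy with any parameter $\zeta$. By Lemma \ref{letac}, after division by a positive number depending on $t$ and $\zeta$, the $y_j(t)$ are Cauchy with parameters $\omega_j$, where $|\omega_1|=1$. Their sum is Cauchy with parameter $\sum\omega_j$. Subadditivity of $s^\gamma$ on $W$, and H\"older's inequality off $W$, give
\[
M_\gamma\Big(\sum\omega_j\Big)\le\kappa^\gamma\sum M_\gamma(\omega_j)+M_{\gamma'}\Big(\sum\omega_j\Big)^{\gamma/\gamma'}\Pr(\xi\notin W)^{1-\gamma/\gamma'}.
\]
As $t\to\infty$ we have $\omega_j-\omega_1\to0$. Hence $\Pr(\xi\notin W)\ge\eta$ for some $\eta>0$ independent of $\zeta$. So the Poisson integral of the indicator of $W$ is at most $1-\eta$ everywhere, and $W$ is null by Fatou's theorem.
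\end{proof}

\section*{The Cauchy law}

In this section all $2\times2$ minors of $A$ are positive and $(m,n)\ne(2,2)$. The entries may have either sign.

For a complex vector $y$ and $i<j$, put $\mu_{ij}(y)=\im(\bar y_iy_j)$. These are the $2\times2$ minors of the matrix with columns $\re y$ and $\im y$. Let $\Omega_n$ be the set of points of complex projective space at which all $\mu_{ij}$ are positive. Equivalently, the arguments of $y_1,\dots,y_n$ increase through a total angle less than $\pi$. In the coordinates $\ell_j=\log(y_{j+1}/y_j)$, it is the convex tube
\begin{equation}\label{tube}
\im\ell_j>0\ \text{ for all } j,\qquad\sum_j\im\ell_j<\pi.
\end{equation}
By the Cauchy--Binet formula, each $\mu_{ij}(Ay)$ is a linear combination, with positive coefficients, of all the numbers $\mu_{i'j'}(y)$. Entrywise inversion reverses the sign of every $\mu_{ij}$. Hence $f$ maps $\Omega_n$ holomorphically into itself.

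Call $A$ \emph{borderline} if it has a stable scaling which is not strictly stable. Among real matrices $S$ with sums $r$ and $c$, those for which $\hat S$ has $1$ as a multiple singular value lie in an algebraic set that misses $rc^T$. So borderline matrices form a set of dimension at most $(m-1)(n-1)-1+(m+n-1)=mn-1$.

\begin{lemma}\label{fixed}
If $A$ is not borderline, then one of the following holds.
\begin{itemize}
\item $d=1$, and the strictly stable fixed point lies in the closure of $\Omega_n$.
\item $d=2$, and $f$ has a fixed point $z\in\Omega_n$ at which all eigenvalues of the derivative lie inside the unit circle.
\end{itemize}
\end{lemma}
\begin{proof}
Positive column multipliers preserve $\Omega_n$, so we may replace $A$ by $K$. The matrix of $2\times2$ minors of $K^TK$ is positive. By Perron's theorem, $d\le2$, and the plane spanned by the two leading eigenvectors of $K^TK$ has Pl\"ucker coordinates of one strict sign. Thus for any basis $h,h'$ of this plane, one of $h\pm\ii h'$ lies in $\Omega_n$. Taking $h=V$ and $h'$ small settles the case $d=1$.

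Let $d=2$. If the matrix $Z$ of Lemma \ref{opt} were $ww^T$ with $w$ real, then $D(Uw)KD(Vw)$ would make $A$ borderline. So $Z=w_1w_1^T+w_2w_2^T$ with $w_1,w_2$ independent. Put $q=V(w_1\pm\ii w_2)\in\Omega_n$ and $p=Kq\in\Omega_m$. Then $p\bar p=r$, $q\bar q=c$ and $K^T\bar p=\bar q$. Hence
\begin{equation}\label{cs}
S=D(\bar p)KD(q)
\end{equation}
is a scaling, and we take $z=q$.

Transposing the problem does not change the nonzero eigenvalues of (\ref{der}), so we may assume $n\ge3$. Conjugation by $D(\bar q)$ turns (\ref{der}) into
\[
K^TD(\bar p/p)\,K\,D(q/\bar q),
\]
and turns $\one$ into $\bar q$. All four factors have norm $1$. So the eigenvalues have modulus at most $1$, and those of modulus $1$ are semisimple. If $h$ is an eigenvector for one of the latter, then no factor decreases its length. It follows that both $h$ and $(q/\bar q)h$ lie in the span of $q$ and $\bar q$.

Write $h=\alpha\bar q+\beta q$. The second condition says that all the numbers $q_j/\bar q_j$ are roots of one polynomial $\beta s^2+\beta's+\beta''$. These $n\geq3$ numbers are distinct, so $\beta=0$ and $h$ is a multiple of $\bar q$.
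\end{proof}

The next two lemmas concern the case $d=2$. Let $\DD$ be the unit disc. Lempert's theorem \cite{Lem}, which extends to unbounded convex domains by exhaustion, says that for $y\in\Omega_n$ the two numbers
\begin{gather*}
\inf\{s\geq0:\ \psi(0)=z,\ \psi(s)=y\text{ for some holomorphic }\psi:\DD\to\Omega_n\},\\
\sup\{|\chi(y)|:\ \chi:\Omega_n\to\DD\text{ holomorphic},\ \chi(z)=0\}
\end{gather*}
agree. Their common value $\rho(y)$ is the hyperbolic tangent of the Kobayashi distance from $z$ to $y$. Put $E=\rho/(1-\rho)$. Clearly $E(f(y))\le E(y)$.

\begin{lemma}\label{contract}
There is $L$ such that $E(f^L(y))\le\frac34E(y)$ for all $y\in\Omega_n$.
\end{lemma}
\begin{proof}
The derivatives $\psi'(0)$ and $\chi'(z)$ of maps as above are uniformly bounded, since $\psi$ has bounded imaginary part in the coordinates (\ref{tube}) and $\chi$ is bounded. By Lemma \ref{fixed} we can choose $L$ so that $g=\chi\circ f^L\circ\psi$ always has $|g'(0)|\le\frac12$. The Schwarz--Pick lemma, applied to $g(s)/s$, gives $|g(s)|\le s(2s+1)/(s+2)$ for $0\le s<1$. With $\rho=\rho(y)$ we get $\rho(f^L(y))\le\rho(2\rho+1)/(\rho+2)$, and so
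\[
E(f^L(y))\le\frac{2\rho+1}{2\rho+2}\,E(y)\le\tfrac34E(y).\qedhere
\]
\end{proof}

Fix $i<j$, let $\omega=z_j/z_i$, and put $G(y)=(y_j-\omega y_i)/(y_j-\bar\omega y_i)$. This maps $\Omega_n$ to $\DD$ and $z$ to $0$, so $|G|\le\rho\le E$. After one step there is also a bound in the other direction.

\begin{lemma}\label{control}
There is a constant $\Lambda$ such that $E(y)\le(2/\e)^\Lambda$ whenever $y\in f(\Omega_n)$, $0<\e<1$ and $|G(y)|\le1-\e$.
\end{lemma}
\begin{proof}
Write $\bar y=c/w$ and $w=A^Tv$, where $v$ is a unit vector representing a point of $\Omega_m$. We first show that $|w_i|^2+|w_j|^2$ is bounded below.

If not, some limit $v$ of such vectors has $w_i=w_j=0$. All $\mu_{i'j'}(v)$ are nonnegative, so Cauchy--Binet forces them to vanish, and we may take $v$ real. The real part of a vector in $\Omega_m$ changes sign at most once, so the same holds for $v$. Also $v$ has at least two nonzero entries, as $A$ has no zeros. Split $v=v'+v''$ into an initial and a final part, each nonzero and of constant sign. The $2\times2$ minors of $(v',v'')$ have one sign and are not all zero. So the minor of $(A^Tv',A^Tv'')$ in rows $i,j$ is nonzero, contradicting $w_i=w_j=0$.

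Now, with implied constants independent of $y$ and $\e$,
\[
\e\le1-|G(y)|^2\lesssim\frac{\mu_{ij}(y)}{|y_i|^2+|y_j|^2}\lesssim\frac{\mu_{ij}(w)}{|w_i|^2+|w_j|^2}\lesssim\mu_{ij}(w).
\]
By Cauchy--Binet all the $\mu_{i'j'}(w)$ are comparable, so all are $\gtrsim\e$. Since $w$ is bounded, the moduli of its entries and the sines of the angles between them are $\gtrsim\e$ too. In the coordinates (\ref{tube}), the point $y$ therefore has real part $O(\log(2/\e))$ and distance $\gtrsim\e$ from the boundary.

Go from $z$ to $y$ by a real segment followed by an imaginary one. The Kobayashi metric is at most the Euclidean metric divided by the distance to the boundary, and this distance is a concave function. So each segment has length $O(\log(2/\e))$, which gives the bound.
\end{proof}

\begin{theorem}\label{cauchy}
Suppose that all $2\times2$ minors of $A$ are positive, that $(m,n)\ne(2,2)$, and that $A$ is not borderline. Then $d\le 2$, and the following holds for almost every real $y(0)$ with at most one sign change.

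(a) If $d=1$, the ISP converges to the strictly stable scaling.

(b) If $d=2$, let $S$ be the complex scaling (\ref{cs}). For every row $l$ and all $i<j$, the empirical distribution of
\[
b_{lj}(t)/b_{li}(t),\qquad t=1,\dots,T,
\]
converges as $T\to\infty$ to the Cauchy law with centre $\re(s_{lj}/s_{li})$ and scale $|\im(s_{lj}/s_{li})|>0$.
\end{theorem}
\begin{proof}
Let $y^0$ have positive entries up to some index $k\le n$ and negative entries after it. Put $h_j=jy^0_j$ for $j\le k$ and $h_j=(j-n)y^0_j$ for $j>k$. Then $y^0_ih_j-y^0_jh_i>0$ for all $i<j$, so $y^0+\zeta h\in\Omega_n$ for $\zeta\in\HH$. This remains true if $y^0$ is moved slightly while $h$ is kept fixed. By Fubini's theorem it suffices to treat $y(0)=y^0+\xi h$, with $\xi$ Cauchy with parameter $\ii$. For $i<j$, the ratio $y_j(t)/y_i(t)$ is a real rational function of $\xi$ mapping $\HH$ into $\HH$.

(a) By Lemma \ref{fixed}, the strictly stable fixed point attracts an open part of $\Omega_n$. By Vitali's theorem it attracts all of $\Omega_n$. Lemma \ref{letac} now shows that $y(t)$ tends to this point in probability. Since its basin contains a neighbourhood of it, the orbit enters the basin almost surely.

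(b) Put $G_t(\zeta)=G(f^t(y^0+\zeta h))$. This rational function maps $\HH$ into $\DD$ and has modulus $1$ on $\mathbb R\cup\{\infty\}$. We must show that $G_t(\xi)$ is almost surely equidistributed on the unit circle.

Fix an integer $N\ge1$ and times $1\le s<t$. Let $P(\zeta)$ be the Poisson integral of $(G_t\bar G_s)^N$. Under the Cauchy law with parameter $\zeta$, the variable $G_t^N$ has mean $G_t(\zeta)^N$, and $G_s^N$ has variance $1-|G_s(\zeta)|^{2N}$. Hence
\[
|P(\zeta)|\le|G_t(\zeta)|+\sqrt{1-|G_s(\zeta)|^{2N}}.
\]
At points where $|G_s(\zeta)|=1-\e$, Lemmas \ref{contract} and \ref{control} therefore give
\begin{equation}\label{corr}
|P(\zeta)|\le(2/\e)^\Lambda(3/4)^{\lfloor(t-s)/L\rfloor}+\sqrt{2N\e}.
\end{equation}
The set $\{\zeta\in\HH:|G_s(\zeta)|\le1-\e\}$ is compact. Since $G_s(\ii)\to0$, it contains $\ii$ for all $s$ once $\e$ is small enough. By the maximum principle, (\ref{corr}) then holds at $\zeta=\ii$.

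Take $\e$ proportional to $e^{-\gamma(t-s)}$, with $\gamma>0$ small. We find that the expectation $P(\ii)$ of $(G_t\bar G_s)^N$ decays exponentially in $t-s$, uniformly in $s$. So the average $T^{-1}\sum_{t=1}^TG_t(\xi)^N$ has second moment $O(1/T)$. It tends to $0$ almost surely as $T$ runs through the squares, and hence along all $T$, because its terms are bounded. Weyl's criterion finishes the proof.
\end{proof}

Positive column multipliers preserve the hypotheses. So for almost every matrix with positive $2\times2$ minors, the theorem describes the ISP started from that matrix itself.

Case (b) occurs on an open set of matrices in every size other than $2\times2$. Take uniform targets and $a_{ij}=\cos(\alpha_i-\beta_j)$, where $\alpha_i=\pi i/m$, $\beta_j=\beta_0+\pi j/n$, and $\beta_0$ is chosen to avoid zeros. The $2\times2$ minors are products of two positive sines, and $z_j=e^{\ii\beta_j}$ is a fixed point in $\Omega_n$. Here $A$ has rank two and two equal singular values, so the computation in Lemma \ref{fixed} shows that $z$ is attracting. It therefore persists under perturbation of $A$, and the proof of (b) uses only an attracting fixed point in $\Omega_n$.

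\section*{Cycles}

In this section \emph{all} minors of $A$ are positive. The Gaussian kernel $e^{-(\alpha_i-\beta_j)^2}$, with $\alpha$ and $\beta$ increasing, is an example. Each lemma applies to $A^T$ as well as to $A$.

Let $y$ be a real vector without zeros. Its \emph{pattern} is the set $\{j:y_jy_{j+1}<0\}$, and $\var(y)$ is the size of this set. We put $\lambda(y)_j=\log|y_{j+1}/y_j|$. The pattern and $\lambda(y)$ determine $y$ up to a scalar. For an arbitrary real vector $z$, let $\var^-(z)$ and $\var^+(z)$ be the least and greatest values of $\var$ obtained by giving signs to the zero entries. We use the classical variation diminishing theorem \cite[Chapter 3]{Pin}.

\begin{lemma}\label{vd}
For real $z\ne0$ we have $\var^+(Az)\le\var^-(z)$, and $Az\ne0$ if $\var^-(z)<m$. If $z$ and $Az$ have no zeros and $\var(Az)=\var(z)$, then their first entries have the same sign.
\end{lemma}

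\begin{lemma}\label{strict}
Suppose that a real two-dimensional subspace contains a vector $z$ such that $z$ and $Az$ have no zeros. Then it contains such a vector with $\var(Az)<\var(z)$.
\end{lemma}
\begin{proof}
Call such vectors good. All but finitely many points of the unit circle of the subspace are good. Suppose $\var(Az)=\var(z)$ at all good points. If $z_0$ is any point of the circle and $z$ is a good point close to it, then
\[
\var(Az)\le\var^+(Az_0)\le\var^-(z_0)\le\var(z).
\]
So $\var(z)=\var^-(z_0)$. This forces the first entry of $z$ to have the sign of the first nonzero entry of $z_0$. The first entry thus has the same sign at all good points, which is impossible since $-z$ is good whenever $z$ is.
\end{proof}

For a pattern $J$, put $Q_J(u)=\sum_{j\notin J}|u_j|-\sum_{j\in J}|u_j|$.

\begin{lemma}\label{metric}
Let $y,y'$ be nonproportional vectors with pattern $J$, and let $Ay,Ay'$ have pattern $I$, where $|I|=|J|$. Then
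\[
Q_I\big(\lambda(Ay')-\lambda(Ay)\big)<Q_J\big(\lambda(y')-\lambda(y)\big).
\]
Likewise, if the derivative of $\lambda(y)\mapsto\lambda(Ay)$ takes $u\ne0$ to $v$, then $Q_I(v)<Q_J(u)$.
\end{lemma}
\begin{proof}
First let $y'$ be any real vector independent of $y$. Put $h=y'/y$ and $g=Ay'/Ay$. Let $\nu_J(h,s)$ count the indices $j$ for which $s$ lies between $h_j$ and $h_{j+1}$, with weight $1$ if $j\notin J$ and $-1$ if $j\in J$. For all but finitely many real $s$,
\[
\var(y'-sy)=|J|+\nu_J(h,s),\qquad\var(Ay'-sAy)=|I|+\nu_I(g,s).
\]
By Lemmas \ref{vd} and \ref{strict}, $\nu_I(g,s)\le\nu_J(h,s)$, with strict inequality on an interval. Integrating against $ds$ proves the statement on derivatives, with $y'$ as the tangent vector.

For the first statement we may assume $h>0$. Then $g>0$ by Lemma \ref{vd}, and both counts vanish for $s<0$. Now integrate against $ds/s$ over $s>0$.
\end{proof}

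Given patterns $J$ for $y$ and $I$ for $Ay$, we call the numbers
\[
\lambda(y)_j\ \ (j\notin J),\qquad\lambda(Ay)_i\ \ (i\in I)
\]
the \emph{inputs}, and the other coordinates of $\lambda(y)$ and $\lambda(Ay)$ the \emph{outputs}.

\begin{lemma}\label{cross}
Let $|I|=|J|=k$. For any real values of the inputs there is a vector $y$, unique up to a scalar, having these patterns and inputs. The map from inputs to outputs is nonexpansive in the norm $\|\cdot\|_1$.
\end{lemma}
\begin{proof}
The set $J$ cuts $\{1,\dots,n\}$ into $k+1$ intervals, and on each of them the inputs fix $y$ up to a scalar. So $y=Ys$, where the columns of $Y$ are positive on these intervals and zero elsewhere. The remaining inputs $v_i$ require $e^{v_i}(Ay)_i+(Ay)_{i+1}=0$ for $i\in I$. Write this as $XAYs=0$.

The $k\times k$ minors of $X$ are nonnegative and not all zero, and the same holds for any $k$ columns of $Y$. By Cauchy--Binet, all maximal minors of the $k\times(k+1)$ matrix $XAY$ are positive. Its kernel is therefore spanned by a vector $s$ with strictly alternating signs. So $y$ is unique and has pattern $J$.

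Group the row indices into runs by joining $i$ to $i+1$ for $i\in I$. On each run, $Ay$ is either zero or strictly alternating. By Lemma \ref{vd}, $Ay\ne0$. If it vanished on a run, we could sign the zeros so as to alternate on every run and change sign between some two runs. This contradicts $\var^+(Ay)\le k$. So $Ay$ has no zeros and has pattern $I$. The last assertion is a rearrangement of Lemma \ref{metric}.
\end{proof}

\begin{lemma}\label{bound}
There is a constant $R$ with the following property. If $y$, $Ay$, $x$, $A^Tx$ have no zeros and $\var(y)=\var(A^Tx)=k<\min(m,n)$, then
\[
\|\lambda(Ay)\|_1+\|\lambda(x)\|_1\le R\big(1+\|\lambda(Ay)+\lambda(x)\|_1\big).
\]
\end{lemma}
\begin{proof}
Put $w=Ay$. By Lemma \ref{vd}, if $y\neq0$ and $\var^-(y)\le k$, then $w$ has at most $k$ zeros. If $x\ne0$ and $\var^+(A^Tx)\ge k$, then $x$ has at least $k+1$ nonzero entries. So $w_ix_i\ne0$ for some $i$. Both conditions define compact sets of unit vectors. Hence there is $\kappa>0$, depending only on $A$, such that some $i$ always has
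\[
|w_i|\ge\kappa\max|w|,\qquad|x_i|\ge\kappa\max|x|.
\]
For every $l$, the numbers $|w_l/w_i|$ and $|x_l/x_i|$ are at most $1/\kappa$. Their product is at least $\exp(-\|\lambda(w)+\lambda(x)\|_1)$. This bounds both logarithms as required.
\end{proof}

The \emph{itinerary} of a real orbit is the sequence of patterns $(I_t,J_t)$ of $(x(t),y(t))$. It has \emph{level} $k$ if all these sets have size $k$. There are
\[
N_k=\binom{m-1}{k}\binom{n-1}{k}
\]
pairs of patterns of size $k$.

\begin{theorem}\label{shift}
Suppose that all minors of $A$ are positive.

(a) For $0\le k<\min(m,n)$, every sequence $(I_t,J_t)_{t\in\mathbb Z}$ of patterns of size $k$ is the itinerary of exactly one two-sided real orbit. This is a homeomorphism between the two-sided orbits of level $k$ and the full shift on $N_k$ symbols.

(b) Every real forward orbit has a constant level from some time on. It is asymptotic to each orbit in (a) whose itinerary eventually agrees with its own.

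(c) Every complex periodic orbit is real. Thus $f^T$ has exactly $\sum_kN_k^T$ fixed points. At one of level $k$, the derivative has $k$ eigenvalues outside the unit circle and all others inside.
\end{theorem}
\begin{proof}
A sequence of real points is an orbit exactly when $x(t)$ has the pattern of $Ay(t-1)$, $y(t)$ has the pattern of $A^Tx(t)$, and
\begin{equation}\label{glue}
\lambda(x(t))+\lambda(Ay(t-1))=\lambda(r),\qquad\lambda(y(t))+\lambda(A^Tx(t))=\lambda(c).
\end{equation}
By Lemma \ref{bound}, the vectors $\lambda(x(t))$ and $\lambda(y(t))$ are uniformly bounded on orbits of level $k$. So the two-sided orbits of level $k$ form a compact set in the product topology. The rest of the proof has five steps.
\begin{itemize}
\item \emph{Existence.} By compactness it suffices to treat a periodic itinerary. Consider all the multiplications by $A$ and $A^T$ in one period, and collect their inputs in a vector $\xi$. By Lemma \ref{cross}, $\xi$ determines all $x(t)$ and $y(t)$. Each scalar equation in (\ref{glue}) contains one input and one output, and each input and output occurs in just one equation. So (\ref{glue}) has the form $\xi=F(\xi)$, with $F$ nonexpansive.

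For $0<\theta<1$, the contraction $\theta F$ has a fixed point $\xi_\theta$. It satisfies (\ref{glue}) up to a total error $(\theta^{-1}-1)\|\xi_\theta\|_1$. Lemma \ref{bound} gives
\[
\|\xi_\theta\|_1\le R'\big(1+(\theta^{-1}-1)\|\xi_\theta\|_1\big),
\]
with $R'$ independent of $\theta$. So $\xi_\theta$ stays bounded as $\theta\to1$, and any limit point solves (\ref{glue}).

\item \emph{Uniqueness.} For two orbits with the same itinerary, put
\[
\Delta_t=Q_{J_t}\big(\lambda(y'(t))-\lambda(y(t))\big).
\]
By Lemma \ref{metric} and (\ref{glue}), $\Delta_{t+1}\le\Delta_t$, with equality only if $y(t)=y'(t)$ projectively. As $\Delta_t$ is bounded, $\Delta_t-\Delta_{t+1}\to0$ when $t\to\pm\infty$. By compactness, $\lambda(y'(t))-\lambda(y(t))\to0$ in both directions. So the monotone sequence $\Delta_t$ tends to $0$ at both ends. It is therefore constant, and the orbits agree. The map from orbits to itineraries is now a continuous bijection of compact metric spaces, which proves (a).

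\item \emph{Forward orbits.} By Lemma \ref{vd}, the number of sign changes never increases along $y(0),x(1),y(1),\dots$, so it is eventually constant. The argument of the previous step, for $t\to+\infty$ only, proves (b).

\item \emph{Complex periodic orbits.} For a complex vector without zeros put
\[
\Theta(y)=\sum_j|\arg(y_{j+1}/y_j)|=\int_0^\pi\var\big(\re(e^{\ii s}y)\big)\,ds,
\]
with arguments in $(-\pi,\pi]$. The sum shows that $\Theta$ is unchanged by entrywise inversion and by positive multipliers. The integral, with Lemmas \ref{vd} and \ref{strict}, shows that $\Theta(Ay)\le\Theta(y)$, strictly if $\re y$ and $\im y$ are independent. So periodic orbits are projectively real. They have constant level, and (a) counts them.

\item \emph{Eigenvalues.} Let $M$ be the derivative of $f^T$, in the coordinates $\lambda$, at a fixed point with pattern $J$. By Lemma \ref{metric} and homogeneity, there is $\kappa>0$ such that $Q_J(Mu)\le Q_J(u)-\kappa\|u\|_1$ for all $u$. An eigenvalue of modulus $1$ would give a real orbit of $M$ which is bounded and stays away from $0$, contradicting this inequality. Iterating forwards shows that $Q_J$ is positive on the nonzero vectors of the stable subspace. Iterating backwards shows that it is negative on those of the unstable subspace. But $Q_J$ is negative on a coordinate subspace of dimension $k$ and positive on one of dimension $n-1-k$. So the unstable subspace has dimension $k$.\qedhere
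\end{itemize}
\end{proof}

In particular, $A$ has exactly $\sum_kN_k=\binom{m+n-2}{m-1}$ scalings. All are real, and there is one for each pair of patterns of equal size. If $(m,n)\ne(2,2)$, then $N_1\ge2$, so every period occurs and some orbits have uncountably many limit points.

\begin{corollary}
Fix $r$, $c$ and $T$. For all complex $m\times n$ matrices outside a proper algebraic subset, $f^T$ has exactly $\sum_kN_k^T$ fixed points whose orbit is defined.
\end{corollary}
\begin{proof}
The matrices with this property form a constructible set, by elimination of quantifiers. This set contains the real matrices with all minors positive, which are Zariski dense. So it contains a nonempty Zariski open set.
\end{proof}

\section*{Stable cycles}

In Theorem \ref{shift} every cycle except the positive fixed point is unstable. In Theorems \ref{positive} and \ref{cauchy}, a strictly stable scaling attracts almost all the starting points considered. Neither property holds for general real matrices.

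\begin{theorem}\label{sink}
For every sufficiently large $N$ there are positive targets and a nonempty open set of real matrices for which $f$ has both a strictly stable fixed point and an attracting real cycle of period $N$.
\end{theorem}
\begin{proof}
We use boundary Nevanlinna--Pick interpolation \cite{Sar}. Prescribe real values and derivatives at finitely many real points. Form the matrix with the derivatives on the diagonal and the divided differences elsewhere. If it is positive definite, some real rational function mapping $\HH$ into $\HH$ has these values and derivatives. So for a large number $H\geq1$ there are $g_+,g_-$ such that $-g_\pm$ are functions of this kind, and
\begin{gather*}
g_\pm(0)=g_\pm(\pm2)=0,\qquad g_\pm(1)=\mp\tfrac18,\\
g_\pm'(0)=-\tfrac1{20},\qquad g_\pm'(1)=g_\pm'(\pm2)=-H.
\end{gather*}
Index the standard basis $e_j$ of $\mathbb R^N$ modulo $N$. Put $u_j^\pm=e_j\pm2e_{j+1}$ and
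\[
\Gamma(y)=\one+\sum_{j,\pm}g_\pm\big(u_j^\pm\cdot(y-\one)\big)\,u_j^\pm .
\]
Then $\Gamma(\one)=\one$ and $\Gamma(\one+e_t)=\one-\frac12e_{t+1}$. So the map $1/\Gamma$ fixes $\one$ and takes $\one+e_t$ to $\one+e_{t+1}$.

At all these points the derivative of $1/\Gamma$ is diagonal, because the off-diagonal terms from $u_j^+$ and $u_j^-$ cancel. At $\one$ all diagonal entries are $\frac12$. At $\one+e_t$ they are $\frac12$ except in positions $t-1,t,t+1$, where they lie in $(0,40H]$. The eigenvalues around the cycle are thus positive and at most $(40H)^32^{3-N}$, which is less than $1$ for large $N$. Both attractors persist under $C^1$-small perturbations.

Each $g_\pm(s)$ is the sum of a constant, a nonpositive multiple of $s$, and terms $w/(s-\beta)$ with $w>0$. The first two are locally uniform limits of sums of such terms with distant poles. So near the $N+1$ points above we can approximate $\Gamma$ in $C^1$ by a finite sum
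\[
\tilde\Gamma(y)=\sum_i\frac{w_iu_i}{u_i\cdot y-\beta_i},\qquad w_i>0,\quad u_i\in\mathbb R^N.
\]
Let $A$ have a row $(1,0,\dots,0)$ with target $1$, and rows $(-\beta_i,u_i)$ with targets $\delta w_i$. Let $c=(1,\delta,\dots,\delta)$. In the chart where the first coordinate is $1$, we have $f=(1+O(\delta))/\tilde\Gamma$, with the error measured in $C^1$. Take $\delta$ small. Both attractors then exist for all matrices near $A$, including those without zeros.
\end{proof}

\section*{Future work}

Theorem \ref{cauchy} leaves out borderline matrices and starting vectors with two or more sign changes. We do not know whether almost every real orbit eventually has at most one sign change. For general real matrices the multiplicity $d$ can exceed two, and we have no candidate for the statistics in that case.

We have also kept the targets positive. The example of Aas has a negative target. There $f$ is the M\"obius map with matrix $\left(\begin{smallmatrix}120&32\\18&-120\end{smallmatrix}\right)$, whose trace is zero. So $f$ is an involution, which explains the period four of the matrices. It would be interesting to know which of our results have analogues for such targets, or for the procedure in continuous time proposed in \cite{Aas}.

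Finally, one could allow zeros in $A$. The minimum of $\varphi$ need not then be attained, and it is natural to ask whether the block structure of \cite{Aas} describes the stable limit points.

\end{document}
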